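# Minimax rates for multirobot path-aware global optimization with inertia and turning constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how robot dynamics affect the time that $p$ centrally controlled robots need to approach all global maxima of an unknown Lipschitz function. The function is defined on $[0,1]^n$, $n\ge2$, has near-optimality dimension $d$, and is measured exactly and continuously along the paths. The robots are integrators or unicycles of any order, or Dubins vehicles. Each type has a threshold $\beta$. For $d>\beta$ and a fixed team, the minimax time to reach accuracy $\varepsilon$ is $\varepsilon^{-a+o(1)}/p$, with an explicit exponent $a$. For integrators of order $r$, $\beta=1/r$ and $a=\min\{d-1/r,\,n-1\}$. The upper and lower bounds agree up to constant factors for integrators, and for the other vehicles when $d>n-1$. One method attains these rates without knowing $d$ or the Lipschitz constant. For $d<\beta$, it passes through every global maximum exactly in finite time. In contrast, for planar robots with bounded speed and acceleration and $d\ge3/2$, no method has a better worst-case rate than a blind lawnmower sweep.

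**Keywords:** Multirobot systems, path-aware global optimization, near-optimality dimension, vehicle dynamics, minimax lower bounds

## 1. Introduction

We study a team of mobile robots that must locate the global maxima of a physical field, such as a concentration or a signal strength. The field is Lipschitz but otherwise unknown, and a robot can measure it only where it is. Performance is measured by elapsed time, so it depends both on the shape of the field and on the motions available to the robots.

This problem is called multirobot path-aware global optimization (MR-PAO) by Sântejudean et al. (2025b). Their stated aim is to approach all maxima faster than uniform sampling does, without knowing the Lipschitz constant. They prove rates for first-order robots on constant functions and on radial peaks, and leave richer dynamics to future work.

Our goal is to find the best possible rates for general Lipschitz functions and for the standard vehicle models. These rates also show when uniform sampling can be beaten at all.

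### Literature review

When evaluations can be placed anywhere at equal cost, the complexity of Lipschitz optimization is governed by the size of the near-optimal sets (Perevozchikov, 1990). If they have dimension $d>0$, then about $\varepsilon^{-d}$ evaluations suffice. Optimistic methods achieve nearly this rate without knowing the smoothness (Munos, 2011; Bartlett et al., 2019). Bachoc et al. (2021) and Zhao (2026) give instance-dependent bounds for certified optimization. These works do not charge for motion. Koren et al. (2017) and Ramesh et al. (2022) do charge for motion, but through a metric and with a regret objective. Their models do not include inertia or heading.

For path-aware optimization, Sântejudean et al. (2025a) give rates for one robot. The multirobot method VSOO of Sântejudean et al. (2025b) is the work closest to ours. It uses first-order dynamics and a fixed sampling period, and its analysis contains no lower bounds.

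Vehicle dynamics have been studied extensively in traveling salesperson problems (Savla et al., 2008, 2009; Adler et al., 2023). There the targets are known points. For $N$ uniformly random targets in the plane, the double integrator and the Dubins vehicle both need time of order $N^{2/3}$. In MR-PAO the targets are small cells, are found online, and may cluster at every scale. These two vehicles then have different exponents.

Our lower bounds need sets that no trajectory can cover quickly. Shmerkin and Suomala (2015) construct random fractals that have small intersections with tubes around lines, and around planar algebraic or convex curves. Related constructions are due to Orponen (2015) and Chen (2016). We use the scheme of Shmerkin and Suomala, which thins a set level by level and controls line integrals with Hoeffding's inequality. We add a blockwise choice of signs, which gives a bound with no logarithmic loss for curved arcs of every length and location.

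### Proposed method and contribution

For the robots considered here, a straight pass of length $s$ takes time $O(s^\alpha)$, and a displacement by $s$ in an arbitrary direction takes time $O(s^\beta)$. With exact continuous sensing and $d>\beta$, we prove that the minimax time has the following exponent $a$.

| Robot | $\alpha$ | $\beta$ | $a$ |
|---|---|---|---|
| Integrator of order $r$ | $\frac1r$ | $\frac1r$ | $\min\{d-\frac1r,\ n-1\}$ |
| Unicycle of order $r$ | $\frac1r$ | $\frac1{r+1}$ | $\min\{d-\frac1{r+1},\ \frac{rd+n-2}{r+1},\ n-1\}$ |
| Dubins vehicle | $0$ | $0$ | $\min\{d,\ n-1\}$ |

For example, take $n=2$ and $d=5/4$. The exponent is $1/4$ for a first-order robot, $5/8$ for a first-order unicycle, $3/4$ for a double integrator, $5/6$ for a second-order unicycle, and $1$ for a Dubins vehicle.

The results are as follows.

1. A method that we call Sweep-and-Zoom (SZ) approaches all maxima in time $O(\varepsilon^{-a}/p+\log(1/\varepsilon))$ when $d>\beta$. It needs no information about the function or about $\varepsilon$ (Theorem 1).
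2. When $d<\beta$, SZ visits all maxima exactly in finite time (Theorem 2).
3. When $d>\beta$, every randomized method needs worst-case time at least $c\,\varepsilon^{-a}/p-1$ to find even one near-optimal point. For unicycles and Dubins vehicles with $d\le n-1$, this holds with an arbitrarily small loss in the exponent (Theorem 4).

The lower bound is the main contribution. It shows that no way of flying through targets improves on the exponent obtained by sweeping cells of one well-chosen size.

Section 2 states the problem, and Section 3 describes SZ. Section 4 proves the upper bounds. Section 5 proves the lower bounds and treats a positive sampling period. Section 6 concludes.

## 2. Problem statement and preliminaries

Let $X=[0,1]^n$ with $n\ge2$. For $f:X\to\mathbb R$, write $f^*$ for the maximum and $X^*$ for the set of maximizers. Norms are Euclidean unless stated otherwise.

**Assumption 1. *Objective function:*** *There are $M,K\ge1$ and $d\in[0,n]$ such that $f$ is $M$-Lipschitz and, for every $s\in(0,1]$, the set $\{x\in X: f(x)\ge f^*-Ms\}$ can be covered by at most $Ks^{-d}$ balls of radius $s$.*

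We denote this class by $\mathcal F(d,M,K)$ and call $d$ the near-optimality dimension. Finitely many conical peaks give $d=0$, nondegenerate smooth peaks give $d=n/2$, and every Lipschitz function satisfies the assumption with $d=n$.

**Assumption 2. *Dynamics:*** *The $p$ robots move in $\mathbb R^n$ and all have the same one of the following types, where $r\ge1$ is an integer.*

- *Integrator of order $r$: $\|x^{(k)}\|\le1$ for $1\le k\le r$.*
- *Unicycle of order $r$: $\dot x=ve$, with $\|e\|=1$, $\|\dot e\|\le1$, and $|v^{(k)}|\le1$ for $0\le k\le r-1$.*
- *Dubins vehicle: $\dot x=e$, with $\|e\|=1$ and $\|\dot e\|\le1$.*

The highest derivatives are measurable controls. A robot is *parked* at $x$ if its position is $x$, its heading (if any) is the coordinate vector $e_1$, and its remaining state variables vanish. All robots start parked at the origin. Parked integrators and unicycles can wait in place. A Dubins vehicle waits by following a unit circle, so it is parked again every $2\pi$ time units.

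**Assumption 3. *Sampling and coordination:*** *While it is in $X$, each robot continuously measures the exact value of $f$ at its position. A central controller receives all positions and samples. Collisions are ignored.*

A *strategy* assigns admissible trajectories to each $f$ without anticipation. This means that if $\tilde f=f$ at all points sampled under $f$ up to time $t$, then $f$ and $\tilde f$ give the same trajectories up to time $t$. A randomized strategy is a random strategy whose law does not depend on $f$.

For $\varepsilon\in(0,1/4]$, we use two performance measures:

- $T_{\rm all}(\varepsilon)$ is the first time by which every point of $X^*$ is within $\varepsilon$ of a sample.
- $T_{\rm one}(\varepsilon)$ is the first time at which a sample has value at least $f^*-M\varepsilon$.

Clearly $T_{\rm one}\le T_{\rm all}$. We bound $T_{\rm all}$ from above and $T_{\rm one}$ from below.

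With $\alpha\ge\beta$ as in the table, define, for $d>\beta$,

$$a=\min_{0\le\theta\le1}\big[\theta d+(1-\theta)(n-1)-\min\{\alpha\theta,\beta\}\big].\tag{1}$$

The bracket is convex and piecewise linear in $\theta$. Evaluating it at the endpoints and at the breakpoint gives the last column of the table. In particular, $a>0$, and $a=d-\beta$ if $d\le n-1$.

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $n,r,d$, and on the auxiliary exponents $\sigma,\eta$ where these occur. Further dependence is shown by a subscript.

A *cell of depth $h$* is a closed dyadic subcube of $X$ of side $2^{-h}$. Assumption 1 gives a constant $C_0=C_0(n)$ such that

$$\#\{\text{cells of depth }h\text{ with center value}\ge f^*-3\sqrt n\,M2^{-h}\}\le C_0K2^{hd}.\tag{2}$$

Indeed, a ball of radius $s=3\sqrt n\,2^{-h}$ contains a bounded number of these centers. If $s>1$, the total number of cells of depth $h$ is bounded.

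**Lemma 1. *Basic maneuvers:*** *Let $0<s\le\sqrt n$. A robot parked at $x$ can perform:*

*(a) a move, ending parked at any given point within distance $s$ of $x$, in time at most $Cs^\beta$;*

*(b) a pass, which traverses the segment from $x$ to $x+se_1$ and ends parked at $x$, in time at most $Cs^\alpha$.*

*Proof.* Fix a smooth nondecreasing function $\psi$ from $[0,1]$ onto $[0,1]$ that is constant near both endpoints. For bounded $s$ and $T=Cs^{1/r}$, the first $r$ derivatives of $s\psi(t/T)$ are bounded by one. Thus an integrator, or a unicycle driving along its heading in either direction, covers distance $s$ from rest to rest in time $Cs^{1/r}$. This proves (b) for both types and (a) for integrators.

For a unicycle move, let $b\le s$ be the length of the component of the displacement orthogonal to $e_1$. Turn in place toward this component by the angle $\omega=(s/\sqrt n)^\beta$. Drive the distance $b/\sin\omega\le Cs^{1-\beta}$, turn back, and correct the position along $e_1$. Since $(1-\beta)/r=\beta$, each step takes time at most $Cs^\beta$.

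For a Dubins vehicle, the two parked states lie in a plane parallel to $e_1$. In that plane they are joined by two unit-circle arcs and a segment, of bounded total length (Dubins, 1957). A pass is a straight segment followed by such a move. □

## 3. SZ algorithm

SZ combines two procedures. Sweep uses the whole team and yields the rates for $d\ge\beta$. Zoom uses one robot and yields finite-time convergence for $d<\beta$.

### 3.1. Visiting a set of cells

Suppose that the centers of a set $\mathcal A$ of depth-$h$ cells must be sampled. Let $N_i$ be the number of depth-$i$ cells that contain a member of $\mathcal A$.

For $0\le j\le h$, the *$j$-sweep* is the following plan for one robot. Take the $N_j$ cells of depth $j$ in depth-first order. Within each, the depth-$h$ centers lie on $2^{(h-j)(n-1)}$ rows parallel to $e_1$. Make one pass along each row, ordering the rows so that consecutive ones are adjacent. Connect consecutive rows, and consecutive cells, by moves. For $j=h$, each row is a single point and the passes are omitted.

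A move between consecutive cells has both endpoints in their smallest common ancestor. Each cell is this ancestor for fewer than $2^n$ moves. By Lemma 1, the plan therefore lasts

$$L_j\le C\sum_{i=0}^{j}N_i2^{-i\beta}+CN_j2^{(h-j)(n-1)}\big(2^{-j\alpha}+2^{-h\beta}\big).\tag{3}$$

The controller selects the shortest of these $h+1$ plans. It cuts that plan between maneuvers into $p$ pieces, each of duration at most $L_j/p+C$. Each robot moves to the start of its piece, executes it, and returns to the origin. Including any waiting, the team needs time at most

$$\frac1p\min_jL_j+C.\tag{4}$$

### 3.2. Cell selection in Sweep and Zoom

Both procedures have an integer parameter $m\ge1$.

**Sweep$(m)$** is branch and bound, as in Perevozchikov (1990), with $2^m$ as the guess for the Lipschitz constant. Start with $\mathcal A_0=\{X\}$. At stage $h$, sample the centers of $\mathcal A_h$ as in Section 3.1. Keep the cells whose center value is within $2^m\sqrt n\,2^{-h}$ of the best center value in $\mathcal A_h$. Their children form $\mathcal A_{h+1}$.

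**Zoom$(m)$** is used only when $\beta>0$. Like the method of Bartlett et al. (2019), it keeps a prescribed number of the best cells at each depth. However, it compares deep cells only with nearby cells, which avoids repeated long trips. Set

$$W_h=\big\lceil m\,2^{h\beta(1-1/m)}\big\rceil,\qquad b=\lceil 2nm/\beta\rceil .$$

A *call of depth $i$* receives a cell $Q$ of depth $i$ and a nonempty set $\mathcal B$ of depth-$ib$ cells inside $Q$. The robot starts parked at the center of $Q$ and proceeds as follows.

1. For $h=ib+1,\dots,(i+1)b$, tour the centers of all children of the cells in $\mathcal B$, by moves in depth-first order, and return to the center of $Q$. After each tour, replace $\mathcal B$ by the $W_h$ children with the largest values, or by all children if there are fewer. Break ties in a fixed order.
2. For each child $Q'$ of $Q$ that contains cells of $\mathcal B$, move to its center, execute the call for $Q'$ and those cells, and move back.

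Zoom$(m)$ moves to the center of $X$ and executes the call with $Q=X$ and $\mathcal B=\{X\}$. The recursion is infinite. The proof of Theorem 2 shows that it defines an admissible trajectory of finite duration for every $f$.

### 3.3. Overall SZ method

The unknown parameter $m$ is handled by the usual doubling schedule.

**Algorithm 1** SZ

```
Input: dimension n, robot type, number of robots p
1: for each epoch k = 1, 2, ... do
2:     for m = 1, ..., k do
3:         run Sweep(m) from its start for time 2^(k-m)
4:         if β > 0, run Zoom(m) from its start for time at most 2^(k-m)
5:     end for
6: end for
After each run, complete any maneuver under way and park at the origin.
```

Epoch $k$ lasts at most $2^{k+1}+Ck$. Hence any samples that Sweep$(m)$ or Zoom$(m)$ collects in time $T$ are collected by SZ by time

$$C2^m(T+1).\tag{5}$$

## 4. Convergence analysis

### 4.1. Convergence rates

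**Theorem 1. *Convergence rate of SZ:*** *Let $f\in\mathcal F(d,M,K)$, $p\ge1$, and $\varepsilon\in(0,1/4]$. If $d>\beta$, then SZ satisfies*

$$T_{\rm all}(\varepsilon)\le CM\Big(\frac{K\varepsilon^{-a}}p+\log\frac1\varepsilon\Big).\tag{6}$$

*If $d=\beta$, the same bound holds with $\varepsilon^{-a}$ replaced by $\log^2(1/\varepsilon)$.*

*Proof.* Consider Sweep$(m)$ with $M<2^m\le2M$. A depth-$h$ cell that meets $X^*$ has center value at least $f^*-M\sqrt n\,2^{-h-1}$. By induction, every such cell belongs to $\mathcal A_h$ and is kept. All kept cells therefore have center value at least $f^*-3\sqrt n\,M2^{-h}$, and (2) gives $|\mathcal A_h|\le CK2^{hd}$. The depth-$i$ ancestors of the cells in $\mathcal A_h$ belong to $\mathcal A_i$, so $N_i\le CK2^{id}$ in (3).

Suppose that $d>\beta$. The first term of (3) is at most $CK2^{j(d-\beta)}$. Since $\beta\le n-1$, we have $2^{-j\beta}\le2^{(h-j)(n-1)}2^{-h\beta}$. Consequently,

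$$L_j\le CK\,2^{jd+(h-j)(n-1)-\min\{j\alpha,\,h\beta\}}.$$

Taking $j=\lfloor\theta h\rfloor$, where $\theta$ minimizes (1), gives $\min_jL_j\le CK2^{ha}$. If $d=\beta$, then $L_h\le CK(h+1)$.

Let $H$ be the least integer with $\sqrt n\,2^{-H-1}\le\varepsilon$. After stage $H$, every maximizer is within $\varepsilon$ of a sampled center. Summing (4) over $h\le H$ and applying (5) proves both bounds. □

### 4.2. Exact convergence in finite time

**Theorem 2. *Finite-time convergence of SZ:*** *Let $0\le d<\beta$. There is a finite time $T$, depending only on the robot type and on $n,d,K$, such that for every $f\in\mathcal F(d,M,K)$, a robot running SZ passes through every point of $X^*$ by time $T$.*

*Proof.* **Duration.** Consider Zoom$(m)$ on an arbitrary function, and put $\xi=\beta/(2m)$. Let $N_h$ now count the depth-$h$ cells toured in step 1 of any call, with $N_0=1$.

For $h\ge1$, depth $h$ is handled by calls of a single depth $i<h/b$. There are at most $2^{ni}\le2^{h\xi}$ such calls, and each tours at most $2^nW_{h-1}$ cells of depth $h$. Therefore

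$$N_h\le Cm\,2^{h(\beta-\xi)}.$$

Every ancestor of a toured cell, other than $X$, is also toured. Moreover, different calls of depth $i$ work in cells with disjoint interiors. Charge each move to a common ancestor, as in (3). The moves made by all calls of depth $i$, excluding their subcalls, then take total time at most

$$Cb\sum_{l\ge i}N_l2^{-l\beta}\le C_m2^{-i\xi}.\tag{7}$$

Summing over $i$ gives a finite bound $T_m$ that does not depend on $f$.

**Admissibility.** Each move is determined by finitely many samples, taken earlier in its own call or in the calls that contain it. Start each move at the total duration of all moves that precede it in the order of execution.

Let $x_i$ be the trajectory in which every call of depth $i$, together with its subcalls, is replaced by waiting for the same duration. This is a finite concatenation of moves and waits, so it is admissible. By (7), the controls of $x_i$ and $x_{i+1}$ differ on a set of times of measure at most $C_m2^{-i\xi}$. The controls thus converge almost everywhere and the states converge uniformly. The limit is admissible, performs all the moves, and is parked at all other times.

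Suppose that $\tilde f=f$ along the path up to time $t$. Induction on the depth of the calls shows that the moves starting before $t$, and their starting times, are the same for both functions. These moves fill the elapsed time up to a null set. Hence the procedure does not anticipate.

**Convergence.** Choose $m\ge C_0K$ with $\beta(1-1/m)\ge d$. Fix $x^*\in X^*$ and nested cells $Q_h\ni x^*$ of depth $h$. By (2), at most $C_0K2^{hd}\le W_h$ cells of depth $h$ have center value at least that of $Q_h$. So $Q_h$ is kept whenever it is toured.

By induction, the center of every $Q_h$ is visited. These centers converge to $x^*$, and the path of Zoom$(m)$ is compact, so it contains $x^*$. The claim follows from (5). □

**Remark 1.** *Exact convergence uses infinitely many maneuvers and samples. Stopping Zoom at cells of diameter at most $\varepsilon$ gives a finite plan whose duration is bounded independently of $\varepsilon$.*

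## 5. Lower bounds

Section 5.1 shows that every trajectory is close to a family of gently curved arcs, each of which costs about as much time as a pass. Section 5.2 builds sets that all such arcs rarely meet. Section 5.3 hides a maximum in one of these sets.

A *regular arc* of length $\ell>0$ is a unit-speed curve $\gamma:[0,\ell]\to\mathbb R^n$ such that

$$\|\gamma'(s)-\gamma'(s')\|\le|s-s'|/\ell\qquad\text{for all }s,s'.$$

Translations and dilations preserve regularity. Since $\gamma'(s)\cdot\gamma'(0)\ge1/2$, a regular arc satisfies

$$|s-s'|\le2\|\gamma(s)-\gamma(s')\|.\tag{8}$$

### 5.1. Decomposition of arbitrary trajectories

We use the following consequence of Ghisi and Gobbino (2013, Theorem 2.2). Let $k\ge2$, and let $g\in C^{k-1}([0,1])$ be real-valued, with $|g'|\le1$ and with $g^{(k-1)}$ 1-Lipschitz. Then $|g|^{1/k}$ is absolutely continuous, and its total variation is bounded by a constant depending only on $k$. For $k=1$ and 1-Lipschitz $g$, the same conclusion is immediate.

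**Lemma 2. *Decomposition into arcs:*** *Let $\rho\in(0,1]$. The path of any robot over a unit time interval lies within distance $C\rho$ of a finite union of regular arcs, whose lengths $\ell_q\le1$ satisfy*

$$\sum_q\big(\ell_q^\alpha+\rho^\beta\big)\le C.\tag{9}$$

*Proof.* Call $\ell^\alpha+\rho^\beta$ the cost of an arc of length $\ell$. The path of a Dubins vehicle is itself a regular arc, so consider the other two types.

Put $w=\dot x$ for an integrator and $w=v$ for a unicycle. In both cases the speed is $\|w\|$. Set

$$k=r-1,\qquad t_i=2^{-i},\qquad s_i=t_i^k,$$

and let $I\ge0$ be the least integer with $t_I\le\rho^\beta$. Then $\rho^\beta\le2t_I$.

**Slow motion.** Call a time interval *slow* if its length is at most $t_I$ and $\|w\|\le3s_I$ on it. During a slow interval, an integrator travels at most $3t_I^r\le3\rho$. A unicycle turns by at most $t_I$, so it stays within $3t_I^{r+1}\le3\rho$ of a segment of length $6t_I^r$. In either case, six segments of length $t_I^r$ suffice, at total cost at most $Ct_I$.

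If $r=1$, the unit interval is a union of $1/t_I$ slow intervals, and the proof is complete. Assume from now on that $r\ge2$.

For each level $i\le I$, divide time into *windows* of length $t_i/8$. On a window, let $P$ be the Taylor polynomial of $w$ of degree $k-1$ at the left endpoint. Then

$$\|w-P\|\le(t_i/8)^k\le s_{i+1}/4,\qquad \|\dot w-\dot P\|\le s_i/t_i\quad\text{a.e.}\tag{10}$$

In a window of level $I$, all times with $\|w\|\le s_I$ lie in the set $\{\|P\|\le2s_I\}$. Since $\|P\|^2$ is a polynomial of bounded degree, this set consists of at most $C$ intervals. They are slow by (10). All times with $\|w\|\le s_I$ are thus covered at total cost at most $C$.

**Faster motion.** A window of level $i<I$ is *active* if it contains a time with $s_{i+1}<\|w\|\le s_i$. These times are covered by at most $C$ nondegenerate intervals $J$ on which $s_{i+1}/2\le\|P\|\le2s_i$. Markov's inequality for polynomials gives $\|\dot P\|\le Cs_i/|J|$ on $J$. By (10),

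$$s_{i+1}/4\le\|w\|\le3s_i,\qquad \|\dot w\|\le Cs_i/|J|\qquad\text{on }J.$$

The unit tangent turns at rate at most $\|\dot w\|/\|w\|$ for an integrator, and at most $1$ for a unicycle. Both rates are at most $C/|J|$. The path over $J$ therefore has curvature at most $C/(s_i|J|)$ and length at most $3s_i|J|\le t_i^r$. Cutting it into a bounded number of equal parts gives regular arcs. Since $\rho^\beta<t_i$, each active window of level $i$ costs at most $Ct_i$.

**Summation over active windows.** Let $y(t)$ be the largest of the numbers $|w_\nu(t)|^{1/k}$, where $w_\nu$ ranges over the components of $w$. By the result quoted above, $y$ is absolutely continuous and $\int_0^1|\dot y|\,dt\le C$. Define

$$G_i=\{t:\ t_i/(4\sqrt n)\le y(t)\le2t_i\}.$$

Each time belongs to at most $C$ of these sets.

An active window $V$ of level $i$ contains a time at which $t_i/(2\sqrt n)\le y\le t_i$. Either $V\subset G_i$, or $y$ changes by at least $ct_i$ on a subinterval of $V\cap G_i$. In both cases,

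$$\int_{V\cap G_i}(1+|\dot y|)\,dt\ge ct_i .$$

Summing over all active windows of all levels shows that their total cost is at most $C\int_0^1(1+|\dot y|)\,dt\le C$. □

### 5.2. Sets that regular arcs rarely meet

Fix $\sigma\in(0,1]$. Put $\lambda=\lceil4/\sigma\rceil$ and $D_j=2^{\lambda^j}$ for $j\ge0$. A *$j$-block* is a cube $D_j(z+[0,1)^n)$ with $z\in\mathbb Z^n$. Blocks of consecutive orders are nested. Define

$$\varphi(x)=\prod_{\nu=1}^n\max\{0,1-|x_\nu|\},\qquad \varphi_y(\gamma)=\int_\gamma\varphi(x-y)\,ds .$$

The integer translates of $\varphi$ sum to one.

**Lemma 3. *Signs balanced at all scales:*** *For every finite $Y\subset\mathbb Z^n$ and every $J\ge1$, there are signs $\chi_y\in\{-1,1\}$ with the following property. For every $1\le j\le J$, every $j$-block $B$, and every regular arc $\gamma$ of length at least $D_j^3$,*

$$\Big|\sum_{y\in Y\cap B}\chi_y\varphi_y(\gamma)\Big|^2\le CD_{j-1}\log D_j\,\Big(1+\sum_{y\in Y\cap B}\varphi_y(\gamma)\Big).\tag{11}$$

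*Proof.* We first reduce (11) to finitely many segments. By (8), the points of $\gamma$ within distance $\sqrt n$ of $B$ lie on a subarc of length at most $CD_j$. In the arclength parametrization, this subarc stays within $CD_j^2/D_j^3=C/D_j$ of its initial tangent segment.

Round the starting point, direction and length of that segment to precision $D_j^{-2}$. The result belongs to a family of at most $D_j^C$ *test segments* that depends only on $B$.

Every function $\sum_{y\in Y\cap B}c_y\varphi(\cdot-y)$ with $|c_y|\le1$ is bounded by one, is $C$-Lipschitz, and vanishes on the rest of $\gamma$. Its integrals over $\gamma$ and over the test segment therefore differ by at most $C$. So it suffices to prove (11) for test segments.

Start with arbitrary signs and treat $j=1,\dots,J$ in order. In each $j$-block $B$, multiply all signs in each $(j-1)$-subblock by a common uniform random sign, independently for different subblocks. This does not affect (11) for smaller blocks.

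For a test segment $S$, the contribution of a subblock $B'$ has absolute value at most $\sum_{y\in Y\cap B'}\varphi_y(S)$, which is at most $CD_{j-1}$. The squares of these contributions thus sum to at most

$$CD_{j-1}\sum_{y\in Y\cap B}\varphi_y(S).$$

By Hoeffding's inequality and a union bound, (11) holds for all test segments of $B$ with positive probability, provided its constant is large enough. Fix one successful choice separately in each $B$. □

**Theorem 3. *Sets with few points near any regular arc:*** *Let $0<d\le n$ and $\sigma\in(0,1]$, with $\sigma\ge d-n+1$. There are sets $Z_h\subset X\cap2^{-h}\mathbb Z^n$, $h\ge1$, such that:*

*(i) $|Z_h|=2^{\lfloor(h-1)d\rfloor}$;*

*(ii) for $g\le h$, every point of $Z_h$ is within $\sqrt n\,2^{-g}$ of $Z_g$;*

*(iii) for every $R\ge1$, a regular arc of length $\ell\le1$ passes within $R2^{-h}$ of at most $C_R(1+2^h\ell)^\sigma$ points of $Z_h$.*

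*Proof.* **Construction.** Let $Z_1$ consist of the center of $X$. Given $Z_h$, define

$$u_h(x)=\sum_{z\in Z_h}\varphi\big(2^h(x-z)\big),\qquad Y_{h+1}=\{y\in2^{-h-1}\mathbb Z^n:\ u_h(y)>0\}.$$

The function $u_h$ takes values in $[0,1]$ and is multilinear on each lattice cube of side $2^{-h}$. Hence

$$u_h(x)=\sum_{y\in Y_{h+1}}u_h(y)\,\varphi\big(2^{h+1}(x-y)\big).\tag{12}$$

The coefficients $u_h(y)$ are positive multiples of $2^{-n}$, and they sum to $2^n|Z_h|$. Multiply them by

$$q_h=2^{\lfloor hd\rfloor-\lfloor(h-1)d\rfloor-n}\in[2^{-n},1].$$

This gives multiples of $2^{-2n}$ in $[0,1]$ whose sum is $2^{\lfloor hd\rfloor}$.

We round these coefficients one binary digit at a time, as in Lovász et al. (1986). For $i=2n,\dots,1$, let $Y^{(i)}\subset Y_{h+1}$ be the set of points whose current coefficient is an odd multiple of $2^{-i}$. Apply Lemma 3 to $2^{h+1}Y^{(i)}$ with $J=h+1$, and reverse all signs if their sum is negative. Then add $2^{-i}\chi_y$ to the coefficient of each $y\in Y^{(i)}$.

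The coefficients stay in $[0,1]$, their sum does not decrease, and they end in $\{0,1\}$. Let $Z_{h+1}$ consist of any $2^{\lfloor hd\rfloor}$ points with coefficient one. This gives (i).

Every point of $Y_{h+1}$ is within $2^{-h-1}$ of $Z_h$ in the maximum norm. It is therefore within $2^{-g}$ of $Z_g$ in that norm for every $g\le h$. This proves (ii), and taking $g=1$ shows that $Z_{h+1}\subset X$.

**Reduction to line integrals.** Put $\Phi_h(\gamma)=2^h\int_\gamma u_h\,ds$. We will find $A=A(n,\sigma)$ such that

$$\Phi_h(\gamma)\le A(2^h\ell)^\sigma\quad\text{for every regular arc of length }\ell\le1.\tag{13}$$

Suppose that (13) holds at level $h$ and that $\ell\ge2^{-h}$. If $z\in Z_h$ is within $R2^{-h}$ of $\gamma$, then a subarc of length $2^{-h}$ lies within $(R+1)2^{-h}$ of $z$. Average $\Phi_h$ over the translates of $\gamma$ by vectors in the ball of radius $(R+1+\sqrt n)2^{-h}$. Each such $z$ contributes at least $c_R$ to this average. Thus

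$$\#\{z\in Z_h:\ \operatorname{dist}(z,\gamma)\le R2^{-h}\}\le C_RA(2^h\ell)^\sigma.\tag{14}$$

For $\ell<2^{-h}$, the count is at most $C_R$. So (13) implies (iii). In the rest of the proof, the constants $C$ do not depend on $A$.

**One refinement step.** Assume (13) at all levels up to $h$. Let $\gamma$ be a regular arc of length $\ell\le1$ with $\Lambda:=2^{h+1}\ell\ge D_1^3$. Take the largest $j$ with $D_j^3\le\Lambda$, and note that $1\le j\le h+1$. In this step, blocks and the integrals $\varphi_y(\gamma)$ are taken after dilation by $2^{h+1}$.

Fix a rounding set $Y^{(i)}$. Since $u_h\ge2^{-n}$ on it, (12) and (13) give

$$U:=\sum_{y\in Y^{(i)}}\varphi_y(\gamma)\le2^{n+1}\Phi_h(\gamma)\le CA\Lambda^\sigma .$$

Let $N$ be the number of $j$-blocks that contribute to this sum. Before dilation, these blocks have side $2^{-g}$, where $g=h+1-\log_2D_j$. We have $1\le g\le h$ because $D_j^3\le2^{h+1}$.

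Each contributing block contains a point of $Y_{h+1}$ within $\sqrt n\,2^{-h-1}$ of $\gamma$. That point is within $\sqrt n\,2^{-g}$ of a point of $Z_g$, and each point of $Z_g$ arises in this way from at most $C$ blocks. Applying (14) at level $g$ gives

$$N\le CA(\Lambda/D_j)^\sigma .$$

We now sum the square roots of (11) over these blocks. The Cauchy–Schwarz inequality and $D_{j-1}\le D_j^{\sigma/4}$ yield

$$\Big|\sum_{y\in Y^{(i)}}\chi_y\varphi_y(\gamma)\Big|\le C\sqrt{D_{j-1}\log D_j\cdot N(N+U)}\le CA\Lambda^\sigma D_j^{-\sigma/4}\le CA\Lambda^{\sigma-\kappa}.$$

Here $\kappa=\sigma/(12\lambda)$, and the last inequality uses $\Lambda<D_j^{3\lambda}$.

Adding the errors of the $2n$ rounding steps gives $\Phi_{h+1}(\gamma)\le2q_h\Phi_h(\gamma)+CA\Lambda^{\sigma-\kappa}$, since discarding points can only decrease $\Phi_{h+1}$. With $E_h=\Phi_h(\gamma)/(2^h\ell)^\sigma$, this reads

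$$E_{h+1}\le2^{1-\sigma}q_hE_h+CA(2^{h+1}\ell)^{-\kappa}.\tag{15}$$

Any product of $l$ consecutive factors $2^{1-\sigma}q_h$ is at most $2^{l(d-n+1-\sigma)+1}\le2$.

**Induction.** Let $\Lambda_*\ge D_1^3$, to be fixed below, and set $A=8\Lambda_*$. If $2^h\ell\le2\Lambda_*$, then $u_h\le1$ gives $E_h\le(2^h\ell)^{1-\sigma}\le2\Lambda_*$. This includes the case $h=1$.

Otherwise, assume (13) at all levels below $h$. Let $h_0$ be the largest level with $2^{h_0}\ell\le2\Lambda_*$, so that $1\le h_0<h$. Iterating (15) from $h_0$ gives

$$E_h\le4\Lambda_*+CA\sum_{i>h_0}(2^i\ell)^{-\kappa}\le\frac A2+C_1A\Lambda_*^{-\kappa},$$

where $C_1$ depends only on $n$ and $\sigma$. Choosing $\Lambda_*$ so that $C_1\Lambda_*^{-\kappa}\le1/2$ proves (13). □

### 5.3. Optimality of the rates

**Theorem 4. *Minimax lower bound:*** *There is $K_0=K_0(n)$ with the following property. Let $\beta<d\le n$, $M\ge1$, $K\ge K_0$, $p\ge1$, and $\varepsilon\in(0,1/4]$. Suppose that a randomized strategy, which may depend on all these parameters, satisfies $\Pr(T_{\rm one}(\varepsilon)\le T)\ge1/2$ for every $f\in\mathcal F(d,M,K)$. If the robots are integrators, or if $d>n-1$, then*

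$$T\ge\frac{c\,\varepsilon^{-a}}p-1.\tag{16}$$

*In the remaining cases, (16) holds with $a$ replaced by $a-\eta$, for every $\eta\in(0,1)$.*

*Proof.* Choose $\sigma=d-n+1$ if $d>n-1$. If $d\le n-1$, choose $\sigma=1/r$ for integrators and $\sigma=\eta$ for the other types. Take $\rho=2^{-H}\in(\varepsilon,2\varepsilon]$, and let $Z=Z_H$ be given by Theorem 3. Then $|Z|\ge c\rho^{-d}$.

**Hard functions.** We use the standard device of hiding a small peak. For $z\in Z$, define

$$f_0(x)=-\tfrac M2\operatorname{dist}(x,Z),\qquad f_z(x)=\max\{f_0(x),\ M(\rho-\|x-z\|)\}.$$

These functions are $M$-Lipschitz. For each of them, every point with value within $Ms$ of the maximum is within $2s$ of $Z$.

Given $s\in(0,1]$, put $g=\min\{H,\max\{1,\lceil\log_2(1/s)\rceil\}\}$. By Theorem 3, $|Z_g|\le s^{-d}$, and $Z$ lies within $\sqrt n\,s$ of $Z_g$. The $2s$-neighborhood of $Z$ is therefore covered by $K_0s^{-d}$ balls of radius $s$. So all these functions belong to $\mathcal F(d,M,K)$.

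The function $f_z$ equals $f_0$ at distance $2\rho$ or more from $z$. Any point with $f_z\ge M(\rho-\varepsilon)$ is within $\rho$ of $z$.

Fix the random choices of the strategy and run it on $f_0$. If no robot comes within $2\rho$ of $z$ by time $T$, then the run on $f_z$ is identical up to time $T$ and fails. Summing over $z$, the expected number of points of $Z$ approached within $2\rho$ in the run on $f_0$ must be at least $|Z|/2$.

**Points approached per unit time.** By Lemma 2 and Theorem 3(iii), one robot approaches at most $C\sum_q(1+\ell_q/\rho)^\sigma$ points of $Z$ in unit time. Write $\max\{\ell_q,\rho\}=\rho^{\theta_q}$ with $\theta_q\in[0,1]$. Since $\alpha\ge\beta$,

$$\rho^{\min\{\alpha\theta_q,\,\beta\}}\le\ell_q^\alpha+\rho^\beta .$$

It follows that $(1+\ell_q/\rho)^\sigma\le2\rho^{-\mu}(\ell_q^\alpha+\rho^\beta)$, where

$$\mu=\max_{0\le\theta\le1}\big[(1-\theta)\sigma+\min\{\alpha\theta,\beta\}\big].$$

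By (9), one robot approaches at most $C\rho^{-\mu}$ points per unit time. Hence $Cp(T+1)\rho^{-\mu}\ge|Z|/2$, and

$$T+1\ge c\rho^{-(d-\mu)}/p .$$

If $d>n-1$, then $d-\mu=a$ by (1). If $d\le n-1$, then $a=d-\beta$. In that case $\mu=\beta$ for integrators, and $\mu\le\beta+\eta$ for the other types. □

**Remark 2.** *A blind sweep of $X$, which is the $0$-sweep of Section 3.1, takes time $O(\varepsilon^{-(n-1)}/p+1)$. By (1), $a=n-1$ exactly when $d\ge n-1+\alpha$. For $d\ge n-1/2$, the blind sweep is thus minimax optimal up to constants for double integrators. The lower bound also covers any vehicle whose speed and acceleration are bounded by one, whatever its other constraints.*

**Remark 3.** *For $d>\beta$, Theorem 4 excludes a time bound that is uniform over the class and independent of $\varepsilon$. The threshold in Theorem 2 therefore cannot be raised.*

### 5.4. Positive sampling period

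Suppose now that the controller sees only discrete samples, and that consecutive samples of a robot must be at least $T_s\in(0,1]$ apart in time.

**Corollary 1. *Effect of the sampling period:*** *Let $0<d\le n$ and $K\ge K_0$. Every strategy that meets the success condition of Theorem 4 satisfies*

$$T\ge cT_s\varepsilon^{-d}/p-1,$$

*and for $d>\beta$ it also satisfies the bound of that theorem. A variant of SZ achieves (6) with $\varepsilon^{-a}$ replaced by:*

*(a) $\varepsilon^{-a}$, if $d>\beta$ and $T_s\le\varepsilon/\sqrt n$;*

*(b) $T_s\varepsilon^{-d}$, if $d>\beta$ and $T_s\ge\varepsilon^\beta$;*

*(c) $\varepsilon^{-d}$, for every $T_s$.*

*Proof.* Theorem 4 still applies, because the controller has less information. For the first bound, use the same hard functions, built with $\sigma=1$. By time $T$ the team takes at most $p(T/T_s+1)$ samples. Each is within $2\rho$ of at most $C$ points of $Z$. The argument of Theorem 4 then gives $Cp(T/T_s+1)\ge|Z|/2$.

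For the upper bounds, omit Zoom and sample each required center once per stage. At stage $h$, allow a $j$-sweep with $j<h$ only if $T_s\le2^{-h}$. Its samples are then far enough apart in time, since the speed is at most one. Pause for $T_s$ before each stage and before each sample of an $h$-sweep. A Dubins vehicle makes one circle instead of pausing.

The last stage $H$ used in Theorem 1 satisfies $2^{-H}>\varepsilon/\sqrt n$, so in case (a) all sweeps remain available. For (b) and (c), the $h$-sweep lasts at most

$$CK\Big(\sum_{i\le h}2^{i(d-\beta)}+T_s2^{hd}\Big).$$

Sum over $h\le H$ as in Theorem 1. □

**Remark 4.** *Robots that can wait may perform $h$-sweeps on a common sampling clock. In the fixed-period, speed-limited model of Sântejudean et al. (2025b), taken on the cube, the minimax number of steps is therefore $\Theta(\varepsilon^{-d}/p)$ for every $d>0$ and fixed $p$. For $d=0$, the same sweeps need $O(\log(1/\varepsilon))$ steps, with no radial symmetry and no bound on the number of maxima in terms of $p$. For $d>\beta$, the dynamics affect the rate only when $T_s$ is below $\varepsilon^\beta$, the order of the time of a move of length $\varepsilon$.*

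## 6. Conclusion

For exact continuous sensing on the cube, we found the minimax exponent of MR-PAO for integrators, unicycles and Dubins vehicles. Below the near-optimality dimension $\beta$, all maxima can be visited in finite time. Above it, the exponent is given by (1). From dimension $n-1+\alpha$ onward, the exponent is that of a blind sweep. SZ attains these rates without knowing the Lipschitz constant or the near-optimality dimension.

Three finer questions remain open: the exact order at $d=\beta$, the subpolynomial factors for unicycles and Dubins vehicles when $d\le n-1$, and general sampling periods between $\varepsilon/\sqrt n$ and $\varepsilon^\beta$. Measurement noise, obstacles and collisions are outside the present model.
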